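\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{crl}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf The Gain Margin of Gradient Feedback Optimization\\ for Stable Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stable linear plant in closed loop with a gradient controller. The cost may be nonconvex. We require that its steady-state restriction has compact sublevel sets and that the feedback direction is $\ell$-Lipschitz in the measured output. The gain margin is the supremum of the gains for which the loop converges to the critical points for every such cost. For plants with at least three inputs, we prove that this margin equals $1/(\ell\kappa)$, where $\kappa$ is a variational constant of the open-loop plant. For any number of inputs it lies between $1/(\ell\gamma)$ and $2.56/(\ell\gamma)$, where $\gamma$ is the $H_\infty$ norm of $(G(s)-G(0))/s$ and $G$ is the transfer matrix. The factor $2.56$ drops to $2$ with at least two inputs, and to $1$ if no step response exceeds its final value. The bound $1/(\ell\gamma)$ is never smaller than the singular perturbation bounds of Menta et al.\ and Hauswirth et al., and it can exceed them by an arbitrarily large factor.
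\end{abstract}

\section{Introduction}

This paper asks how fast a gradient controller may run when it optimizes the steady state of a dynamic plant. Such a controller evaluates the gradient of a cost at the measured output, so it needs no knowledge of the disturbances. During transients, however, the output differs from its steady-state value and the gradient is wrong. A high gain gives a quick response, but it can turn this error into a sustained oscillation. The trade-off matters in applications such as frequency control and re-dispatch in power grids \cite{survey,power}.

Menta, Hauswirth, Bolognani, Hug and D\"orfler \cite{menta} gave an explicit sufficient condition for a stable linear time-invariant (LTI) plant and a nonconvex cost. They proved convergence to critical points for gains
\begin{equation}\label{eq:old}
\epsilon<\frac{1}{2\ell\|PH\|},
\end{equation}
where $\ell$ is a Lipschitz constant, $H$ is the steady-state sensitivity and $P$ is a Lyapunov matrix. Hauswirth et al.\ \cite{hauswirth} extended this result to general Lyapunov functions, nonlinear plants and other algorithms. For nonconvex costs under these hypotheses, theirs is the best bound we know. They also report instances in which instability sets in only at about $10$ and $290$ times the certified gain. Such experiments leave open whether the proof is wasteful or the class of costs is simply large.

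Other results use more structure. For convex costs there are tests based on integral quadratic constraints \cite{nelson,colombino}. Explicit bounds are available when the reduced dynamics are contracting \cite{cothren}, or averaged and metrically subregular \cite{carnevale}. The restriction on the gain disappears under a dominance condition \cite{bianchi1}, for certain monotone systems \cite{bianchi2}, or when a model-based estimator is added to the controller \cite{yousefi}. These results do not locate the stability threshold of a given plant under the hypotheses of \cite{menta}.

We keep those hypotheses and that controller, and we bound the threshold from both sides. We replace $2\|PH\|$ in \eqref{eq:old} by a constant $\kappa$ that is optimal for every plant with at least three inputs. This constant is defined by a variational problem. It is bounded above by a single $H_\infty$ norm $\gamma$, and the resulting explicit gain bound is within a factor $2.56$ of optimal for every stable LTI plant. We also give a frequency-domain condition under which the explicit bound is exact. Below $1/(\ell\kappa)$, solutions converge to a single point if the reduced cost is analytic, and almost no solution converges to a strict saddle if the cost is $C^2$.

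Two ingredients are borrowed. Using the cost as a storage function is the idea behind the Popov criterion. The function $(G(s)-G(0))/s$ is familiar from low-gain integral control, where frequency-domain conditions give lower bounds on the admissible integrator gain \cite{logemann,guiver}. The main new step is the converse: for a given plant, we construct costs that defeat the controller.

Section~\ref{sec:problem} defines the loop and its gain margin. Section~\ref{sec:stab} proves convergence and compares the new bound with the earlier ones. Section~\ref{sec:tight} contains the converse results, and Section~\ref{sec:app} evaluates the bounds for a frequency control model.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The $L^2$ norm of a signal over the time interval under consideration is $\|\cdot\|_2$. For complex vectors, $a^T$ is the transpose and $a^*$ the conjugate transpose. Real and imaginary parts are taken entrywise. Smooth means $C^\infty$.

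\subsection{Physical System Description}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Qw,\qquad y=Cx,
\end{equation}
with $x\in\R^n$, $u\in\R^p$, $y\in\R^m$ and a fixed constant disturbance $w$.

\begin{ass}\label{ass:plant}
The matrix $A$ is Hurwitz.
\end{ass}

For constant $u$ the state tends to $Hu+Rw$, where $H:=-A^{-1}B$ and $R:=-A^{-1}Q$. With $G(s):=C(sI-A)^{-1}B$ we set
\begin{equation}\label{eq:F}
F(s):=\frac{G(s)-G(0)}{s}=-C(sI-A)^{-1}H,\qquad
\gamma:=\max_{\omega\in\R}\|F(j\omega)\|.
\end{equation}

\subsection{Steady-state Optimization Problem}

Given a cost $\Phi(y,u)$, the goal is to minimize the reduced cost
\[
V(u):=\Phi(CHu+CRw,u).
\]
A feedthrough term in \eqref{eq:plant} can be absorbed into $\Phi$. Put $\widetilde H^T:=[\,H^TC^T\ \ I\,]$ and fix $\ell>0$.

\begin{ass}\label{ass:cost}
The cost $\Phi$ is $C^1$, the sublevel sets of $V$ are compact, and
\[
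\|\widetilde H^T(\nabla\Phi(y,u)-\nabla\Phi(y',u))\|\le \ell\|y-y'\|\qquad\text{for all }y,y',u.
\]
\end{ass}

We call such costs \emph{admissible}. The setting of \cite[Theorem~1]{menta} is the case $C=I$.

\subsection{Gradient Feedback and its Gain Margin}

The controller is $\dot u=-\epsilon\widetilde H^T\nabla\Phi(y,u)$ with gain $\epsilon>0$. Define
\[
\phi:=x-Hu-Rw,\qquad \Psi(z,u):=\Phi(z+CHu+CRw,u).
\]
In these coordinates the closed loop is
\begin{subequations}\label{eq:loop}
\begin{align}
\dot\phi&=A\phi-H\dot u,\qquad z=C\phi,\label{eq:err}\\
\dot u&=-\epsilon\nabla_u\Psi(z,u).\label{eq:ctrl}
\end{align}
\end{subequations}
Thus $F$ is the transfer matrix from $\dot u$ to $z$.

The functions $\Phi$ and $\Psi$ differ by an invertible affine change of variables, so we may specify a cost through $\Psi$. A $C^1$ function $\Psi$ is admissible exactly when $V=\Psi(0,\cdot)$ has compact sublevel sets and $\nabla_u\Psi$ is $\ell$-Lipschitz in $z$. The equilibria of \eqref{eq:loop} are the critical steady states,
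\[
\mathcal E:=\{(\phi,u)\mid \phi=0,\ \nabla V(u)=0\}.
\]
We call the loop \emph{convergent} if every maximal solution exists for all $t\ge0$ and approaches $\mathcal E$. The \emph{gain margin} of the plant is
\[
\bar\epsilon:=\sup\{\epsilon>0\mid \text{\eqref{eq:loop} is convergent for every admissible cost}\}.
\]
Lowering the gain amounts to scaling down the cost, which preserves admissibility. Hence every gain below $\bar\epsilon$ works for all admissible costs.

\section{Stability analysis of the gradient feedback}\label{sec:stab}

Let $\mathcal K$ be the set of $C^1$ functions $\Theta(z,u)$ such that $\Theta(0,\cdot)=0$ and $\nabla_u\Theta$ is $1$-Lipschitz in $z$. For $u\in C^1([0,T];\R^p)$, let $z_u$ be the output of \eqref{eq:err} with $\phi(0)=0$. Define
\begin{equation}\label{eq:kappa}
\kappa:=\sup\ \frac{-\int_0^T\nabla_u\Theta(z_u,u)^T\dot u\,dt}{\int_0^T\|\dot u\|^2\,dt},
\end{equation}
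where the supremum runs over $\Theta\in\mathcal K$, $T>0$ and nonconstant $u$. The numerator is the work done by the gradient error along the input path. The constant $\kappa$ depends only on $F$. Since $\|\nabla_u\Theta(z,u)\|\le\|z\|$ and $\|z_u\|_2\le\gamma\|\dot u\|_2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:kg}
0\le\kappa\le\gamma .
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:cost} hold, and let $\epsilon\ell\kappa<1$. This is the case, in particular, if $\epsilon\ell\gamma<1$.
\begin{enumerate}
\item[(i)] The loop \eqref{eq:loop} is convergent and its solutions are bounded.
\item[(ii)] Strict local minimizers of $V$ give stable equilibria. An equilibrium $(0,u^\star)$ is asymptotically stable if and only if $u^\star$ is both a strict local minimizer and an isolated critical point of $V$.
\item[(iii)] If $V$ is real analytic, every solution converges to a single point of $\mathcal E$.
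\item[(iv)] Let $\Phi$ be $C^2$. The linearization at an equilibrium has as many eigenvalues in the open right half-plane as $\nabla^2V$ has negative eigenvalues there. The initial states whose solutions converge to an equilibrium with $\nabla^2V\not\succeq0$ form a Lebesgue null set.
\end{enumerate}
\end{thm}

For convex costs, (i) gives convergence to the set of global minimizers.

Before the proof we compare the theorem with earlier bounds, taking $C=I$. The bound in \cite[Corollary~III.3]{hauswirth} is $\epsilon<\alpha/(\zeta\ell)$. Here $\alpha,\zeta>0$ come from any $C^1$ function $W(x,u)\ge0$ that vanishes at steady states and satisfies
\begin{equation}\label{eq:W}
\nabla_xW^T(Ax+Bu+Qw)\le-\alpha\|\phi\|^2,\qquad \|\nabla_uW\|\le\zeta\|\phi\|.
\end{equation}
The choice $W=\phi^TP\phi$ with $A^TP+PA\preceq-I$ gives \eqref{eq:old}.

\begin{prop}\label{prop:compare}
Let $C=I$. Every such $W$ satisfies $\zeta/\alpha\ge\gamma$. For each $k>0$ there is a stable plant with two states for which $\gamma=\sqrt{1+k^2}$, while every such $W$ has $\zeta/\alpha\ge1+k^2/2$.
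\end{prop}

\begin{proof}
For any $C^1$ input, \eqref{eq:W} gives $\dot W\le-\alpha\|\phi\|^2+\zeta\|\phi\|\|\dot u\|$. Integrating from a steady state yields $\alpha\|\phi\|_2\le\zeta\|\dot u\|_2$. Hence $\gamma\le\zeta/\alpha$.

Now take $w=0$ and
\[
A=\begin{bmatrix}-1&0\\k&-1\end{bmatrix},\qquad
B=\begin{bmatrix}1\\-k\end{bmatrix},\qquad\text{so that}\qquad
H=\begin{bmatrix}1\\0\end{bmatrix}.
\]
The entries of $-F$ are $1/(s+1)$ and $k/(s+1)^2$, so $\gamma=\sqrt{1+k^2}$. Integrate the first inequality in \eqref{eq:W} along the solution with $u\equiv0$ and $x(0)=H$. This gives
\[
W(H,0)\ge\alpha\int_0^\infty\|e^{At}H\|^2dt=\alpha\Big(\frac12+\frac{k^2}{4}\Big).
\]
Since $W(H,1)=0$, the second inequality gives $W(H,0)\le\zeta\int_0^1(1-u)\,du=\zeta/2$.
\end{proof}

The proof of Theorem~\ref{thm:main} has four parts. We first derive an energy inequality. We then use it to prove convergence and to relate stability to optimality. The last part treats saddle points.

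\subsection*{Proof of Theorem~\ref{thm:main}: Energy Inequality}

\begin{lem}\label{lem:energy}
If $\epsilon\ell\kappa<1$, there are $\mu,c>0$ such that every solution of \eqref{eq:loop} on $[t_0,t_1]$ satisfies
\begin{equation}\label{eq:energy}
V(u(t_1))+\mu\int_{t_0}^{t_1}\big(\|\dot u\|^2+\|\phi\|^2\big)dt\le V(u(t_0))+c\|\phi(t_0)\|^2 .
\end{equation}
\end{lem}

\begin{proof}
We may take $t_0=0$. The function $\Theta:=(\Psi-V)/\ell$ belongs to $\mathcal K$, and \eqref{eq:ctrl} reads
\begin{equation}\label{eq:gradV}
\nabla V(u)=-\dot u/\epsilon-\ell\,\nabla_u\Theta(z,u).
\end{equation}
We have $z=z_u+Ce^{At}\phi(0)$. Replacing $z$ by $z_u$ therefore changes $\nabla_u\Theta$ by at most $\|Ce^{At}\phi(0)\|$. Multiply \eqref{eq:gradV} by $\dot u^T$, integrate, and use \eqref{eq:kappa}:
\[
V(u(t_1))-V(u(0))\le-\Big(\frac1\epsilon-\ell\kappa\Big)\|\dot u\|_2^2+c'\|\phi(0)\|\,\|\dot u\|_2 .
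\]
Here $c'$ is independent of $t_1$ and of the solution, because $A$ is Hurwitz. For the same reason, \eqref{eq:err} gives a constant $c''$ with
\begin{equation}\label{eq:phi}
\|\phi\|_2+\sup_{0\le t\le t_1}\|\phi(t)\|\le c''\big(\|\phi(0)\|+\|\dot u\|_2\big).
\end{equation}
These two estimates and Young's inequality give \eqref{eq:energy}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}: Convergence to Critical Points}

By \eqref{eq:energy}, $u$ stays in a compact sublevel set of $V$. Then $x$ is bounded by Assumption~\ref{ass:plant}, so the solution exists for all $t\ge0$. Since $V$ is bounded below, \eqref{eq:energy} shows that
\[
\rho:=(\|\dot u\|^2+\|\phi\|^2)^{1/2}
\]
is square integrable. The solution is bounded and Lipschitz in time, and the vector field is continuous. Hence $\rho^2$ is uniformly continuous, and Barbalat's lemma gives $\rho\to0$. By \eqref{eq:gradV},
\begin{equation}\label{eq:gradrho}
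\|\nabla V(u)\|\le(1/\epsilon+\ell\|C\|)\,\rho .
\end{equation}
All limit points therefore lie in $\mathcal E$, which proves (i).

For (iii) we adapt the length argument of {\L}ojasiewicz \cite{loja}. By \eqref{eq:gradrho}, $\frac{d}{dt}V(u)$ is integrable, so $V(u(t))$ has a limit $V_\infty$. The {\L}ojasiewicz inequality states that near any point $\bar u$, an analytic function satisfies $|V-V(\bar u)|^\theta\le c\|\nabla V\|$ for some $\theta\in[\frac12,1)$ and $c>0$. The limit points of $u$ form a compact set on which $V=V_\infty$. Hence a single pair $(\theta,c)$ works on a neighborhood of that set, which contains $u(t)$ for large $t$.

Let $I(t):=\int_t^\infty\rho^2$. Apply \eqref{eq:energy} on $[t,\infty)$ and use \eqref{eq:gradrho}. For large $t$ we get
\[
I(t)=O\big(|V(u(t))-V_\infty|+\rho(t)^2\big)=O\big(\rho(t)^{1/\theta}\big),
\]
that is, $I^\theta\le c_0\rho$ for some $c_0>0$. If $I$ reaches zero, the solution is constant from then on. Otherwise
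\[
-\frac{d}{dt}I^{1-\theta}=(1-\theta)\frac{\rho^2}{I^\theta}\ge\frac{1-\theta}{c_0}\,\rho .
\]
Thus $\dot u$ is integrable and $u$ converges.

\subsection*{Proof of Theorem~\ref{thm:main}: Stability of Strict Minimizers}

Let $u^\star$ be the unique minimizer of $V$ on a small closed ball centered at $u^\star$. For initial states close to $(0,u^\star)$, the right-hand side of \eqref{eq:energy} is less than the minimum of $V$ on the boundary sphere. Hence $u$ stays in the ball, and $V(u(t))\ge V(u^\star)$. It follows that
\[
\mu\|\dot u\|_2^2\le V(u(0))-V(u^\star)+c\|\phi(0)\|^2,
\]
so $\phi$ stays small by \eqref{eq:phi}. The ball can be taken arbitrarily small, which proves stability. If $u^\star$ is also an isolated critical point, (i) gives attractivity.

Conversely, an asymptotically stable equilibrium $(0,u^\star)$ is isolated. A solution that starts at a nearby point $(0,u_0)$ with $u_0\ne u^\star$ converges to it, so $\dot u\not\equiv0$. Then \eqref{eq:energy} gives $V(u^\star)<V(u_0)$. This proves (ii).

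\subsection*{Proof of Theorem~\ref{thm:main}: Avoidance of Saddle Points}

The linearization at $(0,u^\star)$ has the form
\begin{equation}\label{eq:lin}
\dot\phi=A\phi-H\dot u,\qquad \dot u=-\epsilon(Ku+Ez),\qquad z=C\phi,
\end{equation}
with $K=\nabla^2V(u^\star)$ and $\|E\|\le\ell$. By a Schur complement, its characteristic polynomial is
\begin{equation}\label{eq:char}
\det(sI-A)\,\det\big(\epsilon K+sN(s)\big),\qquad N(s):=I+\epsilon EF(s).
\end{equation}
For $a\in\C^p$ and $\omega\neq0$, test \eqref{eq:kappa} with $\Theta=u^TEz/\ell$ and $\dot u=\re(ae^{j\omega t})$. Letting $T\to\infty$ gives
\begin{equation}\label{eq:pos}
\re\big(a^*N(j\omega)a\big)\ge(1-\epsilon\ell\kappa)\|a\|^2 .
\end{equation}
By continuity, this also holds at $\omega=0$.

Suppose $(\epsilon K+j\omega N(j\omega))a=0$ with $\omega\ne0$. Multiplying by $a^*$ and taking imaginary parts gives $a=0$, by \eqref{eq:pos}. So \eqref{eq:char} has no nonzero imaginary roots.

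Next let $d=\dim\ker K$. Let $K_1$ be the restriction of $K$ to $(\ker K)^\perp$, and let $N_0$ be the compression of $N(0)$ to $\ker K$. Then
\[
\det(\epsilon K+sN(s))=s^d\big(\det(\epsilon K_1)\det N_0+O(s)\big),
\]
and $N_0$ is invertible by \eqref{eq:pos}. The root at zero thus has multiplicity exactly $d$.

Both facts persist when $E$ is replaced by $\tau E$ with $\tau\in[0,1]$. By continuity of the roots, the number of roots in the open right half-plane is independent of $\tau$. At $\tau=0$ it equals the number of negative eigenvalues of $K$.

The null-set claim follows by the argument of \cite{lee,panageas}. The time-one map of \eqref{eq:loop} is a $C^1$ diffeomorphism onto its image. At an equilibrium with $\nabla^2V\not\succeq0$, its derivative has an eigenvalue of modulus greater than one. The center-stable manifold theorem \cite[Theorem~III.7]{shub} provides an open neighborhood of this equilibrium and a $C^1$ disc of positive codimension that contains every point whose forward orbit stays in the neighborhood. Countably many of these neighborhoods cover all such equilibria. A solution converging to one of them therefore starts in an iterated preimage of one of countably many discs. Each preimage is a null set, which proves (iv). \qed

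\section{Tightness of the gain bounds}\label{sec:tight}

If $\gamma=0$, then $\bar\epsilon=\infty$ by Theorem~\ref{thm:main}. In this section we suppose that Assumption~\ref{ass:plant} holds and that $\gamma>0$.

\begin{thm}\label{thm:converse}
Put $c_1:=\sqrt{1+9\pi^2/16}<2.56$, and $c_p:=2$ for $p\ge2$.
\begin{enumerate}
\item[(a)] If $p\ge3$, then $\bar\epsilon=1/(\ell\kappa)$. Whenever $\epsilon\ell\kappa>1$, there is a smooth admissible cost for which \eqref{eq:loop} has a nonconstant periodic solution.
\item[(b)] For every $p\ge1$,
\[
\frac1{\ell\gamma}\le\frac1{\ell\kappa}\le\bar\epsilon\le\frac{c_p}{\ell\gamma}.
\]
\item[(c)] If $p\ge2$ and $\epsilon\ell\gamma>2\sqrt6$, there is a strongly convex quadratic admissible cost for which \eqref{eq:loop} has a nonconstant periodic solution.
\end{enumerate}
\end{thm}

These statements hold for each plant individually. By (c), when $p\ge2$, assuming convexity cannot raise the margin by more than a factor $2\sqrt6<5$. The next theorem addresses when the explicit bound is exact.

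\begin{thm}\label{thm:exact}
One always has $\bar\epsilon\le1/(\ell\|CA^{-2}B\|)$, with $1/0:=\infty$. Moreover, $\bar\epsilon=1/(\ell\gamma)$ if there are $\omega\ge0$ and unit vectors $a\in\C^p$, $b\in\C^m$ with
\begin{equation}\label{eq:peak}
F(j\omega)a=\gamma b,\qquad a^Ta=b^Tb .
\end{equation}
Conversely, suppose that $\|F(j\omega)\|=\gamma$ at exactly one $\omega\ge0$, and that the largest singular value is simple there. If \eqref{eq:peak} has no solution, then $\kappa<\gamma$, and hence $\bar\epsilon>1/(\ell\gamma)$.
\end{thm}

\begin{crl}
Suppose that no entry of the step response exceeds its final value, or that $C=I$ and $A=A^T$. Then
\[
\bar\epsilon=\frac1{\ell\,\|CA^{-2}B\|}.
\]
For two identical decoupled copies of any stable plant, $\bar\epsilon=1/(\ell\gamma)$.
\end{crl}

\begin{proof}
The step response is $CH-Ce^{At}H$. In the first case $Ce^{At}H\ge0$ entrywise, so $|F(j\omega)|\le-F(0)$ entrywise. In the second case $\|(j\omega I-A)^{-1}\xi\|\le\|A^{-1}\xi\|$ for all $\xi$. In both cases $\gamma=\|F(0)\|=\|CA^{-2}B\|$, and real singular vectors of $F(0)$ satisfy \eqref{eq:peak}. For two copies, let $a,b$ be singular vectors of one copy at its peak, and use $(a,ja)/\sqrt2$ and $(b,jb)/\sqrt2$.
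\end{proof}

Most of the constructions below choose an input signal first and then fit a cost to it. For periodic $\dot u$, equation \eqref{eq:err} has the periodic solution
\begin{equation}\label{eq:per}
\phi(t)=-\int_0^\infty e^{As}H\dot u(t-s)\,ds .
\end{equation}
We call $z=C\phi$ the \emph{periodic response}. By Parseval's identity, $\|z\|_2\le\gamma\|\dot u\|_2$ over one period.

\subsection*{Proof of Theorem~\ref{thm:converse}: Three or More Inputs}

We close a nearly optimal path in \eqref{eq:kappa} into a loop without self-intersections. We then prescribe the gradient of $V$ along this loop.

\begin{lem}\label{lem:close}
Let $p\ge3$ and $\epsilon\ell\kappa>1$. There are $L>0$, a smooth $\Theta\in\mathcal K$ and a smooth embedding $u:\R/L\mathbb Z\to\R^p$ whose periodic response satisfies
\begin{equation}\label{eq:surplus}
-\epsilon\ell\int_0^L\nabla_u\Theta(z,u)^T\dot u\,dt>\int_0^L\|\dot u\|^2dt .
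\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:kappa}, there are $\Theta\in\mathcal K$ and $u\in C^1([0,T];\R^p)$ that satisfy this strict inequality on $[0,T]$ with $z_u$ in place of $z$. Return from $u(T)$ to $u(0)$ at constant velocity in time $\tau$, and repeat with period $L=T+\tau$.

Let $\tau\to\infty$. The speed is bounded uniformly in $\tau\ge1$, and it is $O(1/\tau)$ on $[-\tau,0]$. So $\phi(0)\to0$ by \eqref{eq:per}, and the periodic response tends to $z_u$ uniformly on $[0,T]$. The return segment contributes $O(1/\tau)$ to the right-hand side of \eqref{eq:surplus}. Its contribution to the left-hand side is $\|z\|_2\,O(\tau^{-1/2})$, and $\|z\|_2$ stays bounded. Hence \eqref{eq:surplus} holds for some large $\tau$, which we fix.

Both sides of \eqref{eq:surplus} are continuous in $u$ with respect to the periodic $H^1$ norm, because convergence in this norm implies uniform convergence of $u$ and $z$. Smooth loops are dense in $H^1$. By Whitney's theorem, for $p\ge3$ every smooth loop in $\R^p$ is a $C^1$ limit of smooth embeddings \cite[Chapter~2]{hirsch}. We may therefore take $u$ to be a smooth embedding.

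Finally, mollify $\Theta$ and subtract the value of the mollified function at $z=0$. The result is smooth and lies in $\mathcal K$. Its $u$-gradient approximates $\nabla_u\Theta$ uniformly on compact sets, so \eqref{eq:surplus} is preserved.
\end{proof}

\begin{lem}\label{lem:potential}
Let $u:\R/L\mathbb Z\to\R^p$ be a smooth embedding. Let $g:\R/L\mathbb Z\to\R^p$ be smooth with $\int_0^Lg^T\dot u\,dt=0$. Then there is a smooth $V$ with compact sublevel sets such that $\nabla V(u(t))=g(t)$ for all $t$.
\end{lem}

\begin{proof}
Each $\xi$ in a small tubular neighborhood of the curve has a unique nearest point $u(t(\xi))$ on it, and $t(\cdot)$ is smooth. Put
\[
V_0(\xi):=\int_0^{t(\xi)}g^T\dot u\,dt+g(t(\xi))^T\big(\xi-u(t(\xi))\big).
\]
This is well defined because the integral over a period vanishes. Differentiation gives $\nabla V_0=g+\big(\dot g^T(\xi-u)\big)\nabla t$, which equals $g$ on the curve. Let $\chi$ be a smooth cutoff that has compact support in the neighborhood and equals one near the curve. Then $V(\xi):=\chi(\xi) V_0(\xi)+(1-\chi(\xi))\|\xi\|^2$ has the required properties.
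\end{proof}

Take $\Theta$, $u$ and $z$ from Lemma~\ref{lem:close}. There is $\lambda\in(0,\ell)$ such that \eqref{eq:surplus} becomes an equality when $\ell$ is replaced by $\lambda$. Then $g:=-\dot u/\epsilon-\lambda\nabla_u\Theta(z,u)$ satisfies the hypothesis of Lemma~\ref{lem:potential}. With the resulting $V$, the cost $\Psi:=V+\lambda\Theta$ is smooth and admissible, and \eqref{eq:ctrl} holds along the loop. This gives a nonconstant periodic solution. Such a solution cannot approach $\mathcal E$, which is a closed set of equilibria. Together with Theorem~\ref{thm:main}, this proves (a).

\subsection*{Proof of Theorem~\ref{thm:converse}: Two or More Inputs}

Here we look for a small real matrix $E$ that puts an eigenvalue of \eqref{eq:lin} on the imaginary axis, as in the theory of the real stability radius \cite{qiu}. The additional freedom in our problem is that $K$ can be any symmetric matrix.

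\begin{lem}\label{lem:quad}
Let $K=K^T$ and $\|E\|\le\ell$. Every periodic solution of \eqref{eq:lin} solves \eqref{eq:loop} for some smooth admissible cost. If $K\succ0$, then \eqref{eq:lin} is the closed loop of a strongly convex quadratic admissible cost.
\end{lem}

\begin{proof}
Take $\Psi=V(u)+u^TEz$, where $V$ is smooth, equals $\frac12u^TKu$ on an open ball containing the orbit, and equals $\|u\|^2$ outside a larger ball. If $K\succ0$, take $\Psi=\frac12u^TKu+u^TEz+c\|z\|^2$ with $c$ large. The last term does not affect $\nabla_u\Psi$.
\end{proof}

Let $p\ge2$ and $\epsilon\ell\gamma>2$. Choose $\omega>0$ such that $\sigma:=\|F(j\omega)\|>2/(\epsilon\ell)$, and let $a_0$ be a unit right singular vector for $\sigma$. After multiplication by a phase, $a_0=\beta_1q_1+j\beta_2q_2$ with real orthonormal $q_1,q_2$ and $\beta_1,\beta_2\ge0$. For $a:=q_1+jq_2$ and $h:=F(j\omega)a$ we have
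\[
\|h\|\ge\sigma|a_0^*a|=\sigma(\beta_1+\beta_2)\ge\sigma .
\]
Let the input move on the circle $u(t)=(q_1\sin\omega t+q_2\cos\omega t)/\omega$. Then $\dot u=\omega Ju$ and the periodic response is $z=Y\dot u$, where
\[
J:=q_1q_2^T-q_2q_1^T,\qquad Y:=(\re h)q_1^T+(\im h)q_2^T,\qquad \|Y\|_F=\|h\| .
\]
Define
\[
E:=-\frac{2Y^T}{\epsilon\|Y\|_F^2},\qquad S:=\frac1\epsilon\big(q_1q_1^T+q_2q_2^T\big)+EY .
\]
Then $\|E\|\le2/(\epsilon\sigma)<\ell$. The matrix $S$ is symmetric, has trace zero, and vanishes on the orthogonal complement of $q_1,q_2$. It therefore anticommutes with $J$, so $K:=-\omega SJ$ is symmetric. Along the circle,
\[
\dot u/\epsilon+Ez=S\dot u=-Ku .
\]
Lemma~\ref{lem:quad} gives $\bar\epsilon\le2/(\ell\gamma)$. With \eqref{eq:kg} and Theorem~\ref{thm:main}, this proves (b) for $p\ge2$.

For (c), choose $\omega>0$ with $\sigma:=\|F(j\omega)\|>2\sqrt6/(\epsilon\ell)$. Take a unit left singular vector for $\sigma$, and let $r\in\R^m$ be the longer of its real and imaginary parts, normalized to unit length. The row vector $f:=r^TF(j\omega)$ satisfies $\|f\|\ge\sigma/\sqrt2$.

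Choose a real plane that contains $\re f^T$ and $\im f^T$. By rotating an orthonormal basis $q_1,q_2$ of this plane, we can achieve $|fq_1|=|fq_2|=\|f\|/\sqrt2$. After a sign change and an exchange of the two vectors, if necessary, we also have $\delta:=\arg(fq_2/fq_1)\in[0,\pi/2]$. For $\eta\ge0$ put
\[
K:=\frac\omega\epsilon\big(\eta I+q_2q_2^T\big),\qquad
h_1:=\frac{fq_1}{1-j\eta},\qquad h_2:=\frac{fq_2}{1-j(1+\eta)} .
\]
Consider the real-linear map $(e_1,e_2)\mapsto h_1e_1+h_2e_2$ from $\R^2$ to $\C\cong\R^2$. At $\eta=0$ its determinant is
\[
|h_1||h_2|\sin(\delta+\pi/4)\ge\|f\|^2/4,
\]
and its norm is at most $(|h_1|^2+|h_2|^2)^{1/2}=\sqrt3\|f\|/2$. Its smallest singular value is thus at least $\|f\|/(2\sqrt3)>1/(\epsilon\ell)$. It remains above $1/(\epsilon\ell)$ for a small $\eta>0$, which we fix, so that $K\succ0$.

There is then $e=e_1q_1+e_2q_2$ with $\|e\|<\ell$ and $\epsilon(h_1e_1+h_2e_2)=-1$. Set $E:=er^T$ and $\hat u:=(j\omega I/\epsilon+K)^{-1}e\ne0$. We have $j\omega f\hat u=\epsilon(h_1e_1+h_2e_2)=-1$, and therefore
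\[
\big(\epsilon K+j\omega N(j\omega)\big)\hat u=\epsilon\,e\,(1+j\omega f\hat u)=0 .
\]
By \eqref{eq:char}, $j\omega$ is an eigenvalue of \eqref{eq:lin}. Lemma~\ref{lem:quad} gives (c).

\subsection*{Proof of Theorem~\ref{thm:converse}: One Input}

Let $p=1$ and $\epsilon\ell\gamma>c_1$. Choose $\omega>0$ with $\epsilon\ell\|F(j\omega)\|>c_1$, and write $F(j\omega)=F_r+jF_i$ with $F_r,F_i\in\R^m$. Since $\|F(j\omega)\|^2=\|F_r\|^2+\|F_i\|^2$, at least one of the following cases occurs.

\emph{Case 1: $\epsilon\ell\|F_r\|>1$.} The input $u=\sin(\omega t)/\omega$ has periodic response $z=F_r\dot u-\omega F_iu$. It solves \eqref{eq:lin} with $E=-F_r^T/(\epsilon\|F_r\|^2)$ and $K=\omega EF_i$. Since $\|E\|<\ell$, Lemma~\ref{lem:quad} applies.

\emph{Case 2: $\epsilon\ell\|F_i\|>3\pi/4$.} We construct a solution along which the reduced cost grows without bound. For $\nu>1$ let
\[
u(t)=\nu t+\frac{\sin\omega t}{\omega},\qquad z(t)=\nu F(0)+F_r\cos\omega t-F_i\sin\omega t .
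\]
Then $z$ is the periodic response to $\dot u$, and $t\mapsto u(t)$ is a diffeomorphism of $\R$. Let $r:=F_i/\|F_i\|$. Let $\chi$ be smooth, odd and $2\pi/\omega$-periodic, with $|\chi|\le1$. Define smooth functions $g$ and $V$, up to additive constants, by
\[
g'(u(t))=\chi(t),\qquad V'(u(t))=-\dot u(t)/\epsilon-\ell\chi(t)\,r^Tz(t).
\]
For $\Psi(z,u):=V(u)+\ell g(u)\,r^Tz$, the derivative $\nabla_u\Psi$ is $\ell$-Lipschitz in $z$, and \eqref{eq:ctrl} holds along our signal.

Write $\langle\cdot\rangle$ for the mean over one period. Since $\dot u$ is even and $\chi$ is odd,
\[
\Big\langle\frac{d}{dt}V(u)\Big\rangle=-\frac{\nu^2+1/2}{\epsilon}+\ell\|F_i\|\,\big\langle\chi(t)\sin\omega t\,(\nu+\cos\omega t)\big\rangle .
\]
As $\nu\downarrow1$ and $\chi\to\operatorname{sign}(\sin\omega t)$ almost everywhere, this tends to
\[
-\frac3{2\epsilon}+\frac{2\ell\|F_i\|}{\pi}>0 .
\]
Fix $\nu$ and $\chi$ for which the mean is positive. Then $V(u)\to\infty$ as $u\to+\infty$. Modify $V$ smoothly on $(-\infty,-1)$ so that it also tends to $\infty$ as $u\to-\infty$. The cost is now admissible, and the signal is still a solution for $t\ge0$. It does not approach $\mathcal E$, because $z$ is periodic and not identically zero.

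In both cases the loop is not convergent. This proves (b) for $p=1$ and completes the proof of Theorem~\ref{thm:converse}. \qed

\begin{remark}
For $p=1$, nonquadratic costs are needed to obtain any constant in (b). For a quadratic cost, $\ell\nabla_u\Theta=Ez$ with a constant real row vector $E$. By Parseval's identity, Lemma~\ref{lem:energy} then holds with $\sup_\omega\|\re F(j\omega)\|$ in place of $\kappa$, and this number can be arbitrarily small compared with $\gamma$. For example, take
\[
F(s)=P_k\Big(\frac{1-s}{1+s}\Big)-P_k(-1),\qquad P_k(\xi):=\sum_{i=0}^k\frac{(-1)^i\xi^{2i+1}}{2i+1}.
\]
This function is stable and strictly proper, so it has a realization \eqref{eq:F} with $B=-AH$. On the unit circle, $\re P_k$ is a Fourier partial sum of a square wave and is bounded uniformly in $k$. On the other hand, $\im P_k(j)=\sum_{i=0}^k1/(2i+1)\to\infty$.
\end{remark}

\subsection*{Proof of Theorem~\ref{thm:exact}}

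Recall that $F(0)=-CA^{-2}B$, and suppose $\epsilon\ell\|F(0)\|>1$. For a small real $s>0$ there are real unit vectors $a,b$ with $F(s)a=\sigma b$ and $\epsilon\ell\sigma>1$. The matrix $E:=-ab^T/(\epsilon\sigma)$ satisfies $\|E\|<\ell$ and $N(s)a=0$. So \eqref{eq:char} has a positive root when $K=0$. A root remains in the open right half-plane for $K=\eta I$ with small $\eta>0$. Lemma~\ref{lem:quad} gives the first claim, which also settles \eqref{eq:peak} with $\omega=0$.

Let \eqref{eq:peak} hold with $\omega>0$. Since $a^*a=b^*b$ and $a^Ta=b^Tb$, the pairs $(\re a,\im a)$ and $(\re b,\im b)$ have the same Gram matrix. Hence there is a real matrix $E_0$ with $\|E_0\|\le1$ and $E_0b=a$. For $\epsilon\ell\gamma>1$, take $E=-E_0/(\epsilon\gamma)$ and $K=0$. Then $u=\re(ae^{j\omega t}/(j\omega))$ and its periodic response solve \eqref{eq:lin}. Lemma~\ref{lem:quad} and Theorem~\ref{thm:main} give $\bar\epsilon=1/(\ell\gamma)$.

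For the converse, let $\omega_0$ be the peak frequency and let $F(j\omega_0)a=\gamma b$ with unit vectors $a,b$. Since \eqref{eq:peak} has no solution, we have $\omega_0>0$ and $\Delta:=b^Tb-a^Ta\ne0$.

Suppose that $\kappa=\gamma$. Take a maximizing sequence in \eqref{eq:kappa}, bound each numerator by $\int\|z_u\|\|\dot u\|$, extend $\dot u$ by zero, and normalize. This gives $v_k\in L^2(\R;\R^p)$ with $\|v_k\|_2=1$ whose responses $z_k$ under $F$ satisfy $\int\|z_k\|\|v_k\|\to\gamma$. Since $\|z_k\|_2\le\gamma$, it follows that $\|z_k\|_2\to\gamma$ and that $\|z_k(\cdot)\|-\gamma\|v_k(\cdot)\|\to0$ in $L^2$. Consequently
\begin{equation}\label{eq:L1}
\|z_k(\cdot)\|^2-\gamma^2\|v_k(\cdot)\|^2\to0\quad\text{in }L^1 .
\end{equation}

The peak is unique, so by Plancherel's theorem the energy of $v_k$ outside any neighborhood of $\pm\omega_0$ tends to zero. Hence there are $\delta_k\to0$ and $\psi_k\in L^2(\R;\C^p)$ with spectrum in $[\omega_0-\delta_k,\omega_0+\delta_k]$ such that, in $L^2$,
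\[
v_k=\re\psi_k+o(1),\qquad z_k=\re\big(F(j\omega_0)\psi_k\big)+o(1).
\]
Thus $\|\psi_k\|_2^2\to2$ and $\|F(j\omega_0)\psi_k\|_2^2\to2\gamma^2$. Because the largest singular value is simple, $\psi_k=\xi_ka+o(1)$ with the scalar signal $\xi_k:=a^*\psi_k$. So
\[
v_k=\re(\xi_ka)+o(1),\qquad z_k=\gamma\re(\xi_kb)+o(1),\qquad \|\xi_k\|_2^2\to2 .
\]
We have $2\|\re(\xi a)\|^2=|\xi|^2+\re(\xi^2a^Ta)$, and likewise for $b$. Hence \eqref{eq:L1} gives $\re(\Delta\xi_k^2)\to0$ in $L^1$.

For large $k$, the spectrum of $\xi_k^2$ lies in $[\omega_0,3\omega_0]$. Fix a Schwartz function whose Fourier transform equals $1$ on this interval and $0$ on the negative axis. Convolution with it is bounded on $L^1$ and maps $\re(\Delta\xi_k^2)$ to $\Delta\xi_k^2/2$. Therefore $\|\xi_k\|_2^2=\int|\xi_k^2|\to0$, a contradiction. \qed

\section{Application to Power Systems}\label{sec:app}

Theorems~\ref{thm:main}--\ref{thm:exact} apply to any linear network model that satisfies Assumption~\ref{ass:plant}. To obtain closed formulas, we use the single-area version of the swing and governor model in \cite{menta}:
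\[
M\dot\Omega=-D\Omega+p^M-p^L,\qquad T\dot p^M=-\Omega/R_d-p^M+u,\qquad y=\Omega .
\]
Here $\Omega$ is the frequency deviation, $p^M$ the mechanical power, $p^L$ the load and $u$ the generation setpoint. The constants $M$, $D$, $T$ and $R_d$ are positive. Put $D_0:=D+1/R_d$ and $q:=(M+DT)^2/(MTD_0)$. Then $G(s)=1/(MTs^2+(M+DT)s+D_0)$, and a direct computation gives
\[
|F(j\omega)|^2=\frac{MT/D_0^3}{\xi+(2q+1)/\xi-q-2},\qquad \xi:=q+\frac{MT\omega^2}{D_0}.
\]
Over $\xi\ge q$, the denominator is smallest at $\xi=\max\{q,\sqrt{2q+1}\}$.

If $q\ge1+\sqrt2$, the peak is at $\omega=0$, and Theorem~\ref{thm:exact} gives the exact margin
\[
\bar\epsilon=\frac{D_0^2}{\ell(M+DT)} .
\]
For $q<1+\sqrt2$, Theorems~\ref{thm:main} and~\ref{thm:exact} give
\[
\sqrt{\frac{D_0^3\,\big(2\sqrt{2q+1}-q-2\big)}{MT}}\ \le\ \ell\bar\epsilon\ \le\ \frac{D_0^2}{M+DT}.
\]

The mean parameter values used in \cite{menta} are $M=5$, $D=3$, $T=4$ and $R_d=0.25$. For these values $q=289/140$, and
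\[
2.82\le\ell\bar\epsilon\le2.89 .
\]
For comparison, take the state $(\Omega,p^M)$ and the solution $P$ of $A^TP+PA=-I$. Then \eqref{eq:old} certifies $\ell\epsilon$ only up to about $1.21$. Part of the improvement arises because $\gamma$ involves only the output that enters the cost.

\section{Conclusions}

For a stable LTI plant and the class of costs introduced in \cite{menta}, the gain margin of gradient feedback is determined by $\ell$ and $\|(G(s)-G(0))/s\|_\infty$ up to a factor $2.56$, or $2$ with several inputs. With at least three inputs it equals $1/(\ell\kappa)$. Under condition \eqref{eq:peak} it equals $1/(\ell\gamma)$ for any number of inputs.

The margin is a worst case over all admissible costs, including costs that couple $y$ and $u$, so a particular cost may tolerate a higher gain. We have no algorithm for computing $\kappa$ in general, and we do not know whether $\bar\epsilon=1/(\ell\kappa)$ holds for all plants with one or two inputs. The best constants in Theorem~\ref{thm:converse}(b) and (c) also remain open.

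\begin{thebibliography}{99}

\bibitem{survey} A.~Hauswirth, Z.~He, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annual Reviews in Control}, vol.~57, 100941, 2024.

\bibitem{power} E.~Dall'Anese, J.~W. Simpson-Porco, F.~D\"orfler, S.~Bolognani, and S.~Dhople, ``Multi-time-scale control of power systems,'' arXiv:2610.36357, 2026.

\bibitem{menta} S.~Menta, A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Stability of dynamic feedback optimization with applications to power systems,'' in \emph{Proc. 56th Allerton Conference}, 2018, pp.~136--143; arXiv:1810.06079.

\bibitem{hauswirth} A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Timescale separation in autonomous optimization,'' \emph{IEEE Trans. Automatic Control}, vol.~66, no.~2, pp.~611--624, 2021; arXiv:1905.06291.

\bibitem{nelson} Z.~E. Nelson and E.~Mallada, ``An integral quadratic constraint framework for real-time steady-state optimization of linear time-invariant systems,'' arXiv:1710.10204, 2017.

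\bibitem{colombino} M.~Colombino, E.~Dall'Anese, and A.~Bernstein, ``Online optimization as a feedback controller: Stability and tracking,'' \emph{IEEE Trans. Control of Network Systems}, vol.~7, pp.~422--432, 2020.

\bibitem{cothren} L.~Cothren, F.~Bullo, and E.~Dall'Anese, ``Online feedback optimization and singular perturbation via contraction theory,'' arXiv preprint, 2023.

\bibitem{carnevale} G.~Carnevale, N.~Bastianello, L.~Schenato, G.~Notarstefano, and R.~Carli, ``Timescale separation through the lens of operator theory,'' arXiv:2608.02443, 2026.

\bibitem{bianchi1} M.~Bianchi and F.~D\"orfler, ``A stability condition for online feedback optimization without timescale separation,'' arXiv:2412.10964, 2024.

\bibitem{bianchi2} M.~Bianchi and F.~D\"orfler, ``Online feedback optimization for monotone systems without timescale separation,'' arXiv:2506.16564, 2025.

\bibitem{yousefi} N.~Yousefi and J.~W. Simpson-Porco, ``Removing time-scale separation in feedback-based optimization via estimators,'' arXiv:2511.03903, 2025.

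\bibitem{logemann} H.~Logemann, E.~P. Ryan, and S.~Townley, ``Integral control of linear systems with actuator nonlinearities: Lower bounds for the maximal regulating gain,'' \emph{IEEE Trans. Automatic Control}, vol.~44, no.~6, pp.~1315--1319, 1999.

\bibitem{guiver} C.~Guiver, H.~Logemann, and S.~Townley, ``Low-gain integral control for multi-input, multi-output linear systems with input nonlinearities,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~9, pp.~4776--4783, 2017.

\bibitem{loja} S.~{\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984, pp.~115--117.

\bibitem{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``Gradient descent only converges to minimizers,'' in \emph{Proc. Conference on Learning Theory}, 2016.

\bibitem{panageas} I.~Panageas and G.~Piliouras, ``Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2017.

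\bibitem{shub} M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.

\bibitem{qiu} L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J. Davison, P.~M. Young, and J.~C. Doyle, ``A formula for computation of the real stability radius,'' \emph{Automatica}, vol.~31, no.~6, pp.~879--890, 1995.

\end{thebibliography}

\end{document}
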